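# FULL RANK WITHOUT ROOTS OF UNITY: A SHORT PROOF OF THE LAYOUT CONDITION FOR GLOBAL FACTORIZED ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global Factorized Adaptation (GFA) cuts all weight updates of a model out of one low-rank matrix. Its main theorem bounds the rank of each update from both sides and gives an arithmetic condition for generic full rank. The existing proof builds a complex witness from roots of unity and factors it into Vandermonde matrices. We prove the whole theorem without either step. When the global matrix is one row of variables repeated, the leading block of an update has no variable twice in any row or column. A short induction, which goes back to Arsovski's work in additive combinatorics, shows that every such block has nonzero determinant. The same observation also improves the lower bound, bringing it within a factor of two of the upper bound at every global rank.

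## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2022) trains one pair of thin factors for each adapted weight matrix, so each update has small rank. Global Factorized Adaptation (GFA) (Anonymous, 2026) trains one pair $(B,A)$ for the whole model and fills the updates with consecutive entries of $BA$. The main theorem of that paper, its Theorem 4.1, shows that these updates can all have full rank even when $BA$ has rank one.

The substance of the theorem is its lower bound, which says that a certain minor is a nonzero polynomial. Anonymous (2026) prove this by evaluating the minor at a specially constructed complex point. The statement itself involves only real matrices and a greatest common divisor, which suggests a question:

*Can the rank be read directly from the pattern in which the entries of $A$ are reused?*

It can. The arithmetic condition prevents an entry from being reused within a row or column of the relevant block, and this alone forces a nonzero determinant. Our contributions are:

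- We give a short, self-contained proof of all three assertions of the theorem, for every layout, module order, and global rank (Appendix A).
- We reuse the argument to obtain a lower bound that grows with the global rank (Appendix B). The proof of the theorem does not depend on this addition.

## 2 RELATED WORK

The problem comes from parameter-efficient fine-tuning, and the tool comes from additive combinatorics.

**Reshaped factorizations.** SuperLoRA (Chen et al., 2024) factorizes groups of updates after reshaping them, and GFA is its one-group matrix case. HiLoRR (Huang et al., 2026) applies a similar reshaping to the adapter factors themselves.

**Rank of the reshaped updates.** The only earlier proof of the theorem that we know is in Appendix H of Anonymous (2026). For the lower bound, it makes every row of $BA$ equal to the vector with entries $a_j=\sum_{\ell<t}\omega^{\ell j}$, where $\omega$ is a complex root of unity. It writes the leading $t\times t$ block of the update as a product of two Vandermonde matrices, checks that their nodes are distinct, applies the Vandermonde determinant formula, and passes back to real factors.

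We keep that proof's equal rows, its choice of block, and its divisibility check. We no longer need the special vector, the complex numbers, the factorization, or the determinant formula. Our upper bound is its dimension count, restricted to the case the theorem requires, and we use the same standard fact about zero sets of polynomials.

**Determinants of Latin arrays.** Lemma A.1 is not our idea. It is implicit in the proof of Snevily's conjecture by Arsovski (2011). Harcos et al. (2010, Lemma 4) isolate it for square subarrays of the addition table of an abelian group, and use it to show that the associated symbolic determinant is nonzero. Their induction needs only that no symbol repeats in a row or column, and we prove it in that form. What we add is its application to reshaped low-rank matrices.

## 3 METHOD

**Problem setup.** Modules $i=1,\dots,N$, listed in any order, have shapes $p_i\times q_i$. Put $c_i=\sum_{j\le i}p_jq_j$, with $c_0=0$. The global factors are $B\in\mathbb R^{m\times r_g}$ and $A\in\mathbb R^{r_g\times k}$, where $mk\ge c_N$ and $r_g\ge1$. Rows and columns are numbered from zero. Reading $BA$ row by row gives the updates

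$$[\Delta W_i]_{u,v}=[BA]_{\lfloor n/k\rfloor,\;n\bmod k},\qquad n=c_{i-1}+uq_i+v, \tag{1}$$

for $0\le u<p_i$ and $0\le v<q_i$. Write $\rho_i(r_g)$ for the maximum of $\operatorname{rank}\Delta W_i$ over all $(B,A)$. "Almost every" refers to Lebesgue measure.

**Period of the layout.** Put $h_i=k/\gcd(k,q_i)$. Cancelling the greatest common divisor gives

$$uq_i\equiv u'q_i \pmod k\quad\Longleftrightarrow\quad u\equiv u'\pmod{h_i}. \tag{2}$$

This is all the arithmetic that the proof uses.

## 4 THEORETICAL ANALYSIS

This section states the results and explains the idea. Appendices A and B contain the complete proofs.

**Rank from the absence of repeats.** The following is Theorem 4.1 of Anonymous (2026).

**Theorem 4.1 (Arithmetic layout condition).** *Fix any module order and any $r_g\ge1$.*

*(a) Each module satisfies $\rho_i(r_g)\ge\min\{p_i,q_i,h_i\}$.*

*(b) Each module with $q_i\le k$ satisfies $\rho_i(r_g)\le\min\{p_i,q_i,2r_gh_i\}$.*

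*(c) If $h_i\ge\min(p_i,q_i)$ for all $i$, then for almost every $(B,A)$ all of $\Delta W_1,\dots,\Delta W_N$ have full rank.*

To see the idea, take $k=5$ and a first module of shape $3\times3$. If every row of $BA$ is $(a_0,\dots,a_4)$, then

$$\Delta W_1=\begin{pmatrix}\boxed{a_0}&a_1&a_2\\ a_3&a_4&\boxed{a_0}\\ a_1&a_2&a_3\end{pmatrix}.$$

The two copies of $a_0$ lie in different rows and columns. The coefficient of $a_0^2$ in the determinant is therefore, up to sign, the minor left after deleting those rows and columns, namely $a_2$. In general the remaining block again has no repeats in a row or column, so the step can be iterated.

**Dependence on the global rank.** Part (a) uses only one row of $A$. Using all of its rows in turn postpones the first repeat.

**Proposition 4.2 (Rank-dependent lower bound).** *For almost every $(B,A)$, each module satisfies $\operatorname{rank}\Delta W_i\ge\min\{p_i,q_i,k,r_gh_i\}$. In particular, if $q_i\le k$, then*

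$$\min\{p_i,q_i,r_gh_i\}\le\rho_i(r_g)\le\min\{p_i,q_i,2r_gh_i\}.$$

Anonymous (2026) note that their condition is tight within a factor of two when $r_g=1$ and $q_i\le k$. Proposition 4.2 gives a sufficient condition, $r_gh_i\ge\min(p_i,q_i)$, with the same tightness at every $r_g$ when $q_i\le k$.

## 5 CONCLUSION

The layout theorem follows from the period $h_i$ alone. Within one period no variable repeats in a column, which gives the lower bound. Rows a period apart lie in a common subspace of dimension at most $2r_g$ when $q_i\le k$, which gives the upper bound. No numerical witness has to be constructed.

## A RANK BOUNDS AND GENERIC FULL RANK

This appendix proves Theorem 4.1. Beyond basic linear algebra, it uses only the standard fact that a nonzero real polynomial is nonzero almost everywhere.

**Lemma A.1 (No repeats).** *Let $X$ be a square matrix in which each entry is a variable and no variable occurs twice in a row or column. Then $\det X$ is a nonzero polynomial.*

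*Proof.* Use induction on the size, the empty determinant being $1$. Pick a variable $x$ that occurs in $X$, say $s\ge1$ times. Deleting the $s$ rows and $s$ columns that contain it leaves a smaller matrix $X'$ of the same kind. A term of $\det X$ contains $x^s$ exactly when it uses all $s$ occurrences. So the coefficient of $x^s$ is $\pm\det X'$, which is nonzero by induction. □

**Proof of Theorem 4.1.** Fix a module and write $p,q,h,c$ for $p_i,q_i,h_i,c_{i-1}$.

*Parts (a) and (c).* Let $t=\min\{p,q,h\}$. The leading $t\times t$ minor of $\Delta W_i$ is a polynomial $f$ in the entries of $B$ and $A$. Set every row of $B$ to $(1,0,\dots,0)$, and call the variables in the top row of $A$ by the names $a_0,\dots,a_{k-1}$. By (1), the leading block becomes

$$\big(a_{(c+uq+v)\bmod k}\big)_{0\le u,v<t}.$$

No variable repeats in a row, since $t\le k$. None repeats in a column, by (2) and $t\le h$. Lemma A.1 shows that $f$ is not the zero polynomial, so $\operatorname{rank}\Delta W_i\ge t$ for almost every $(B,A)$. This proves (a). It also proves (c), because there $t=\min(p,q)$ for each of the finitely many modules.

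*Part (b).* Since $q\le k$, each row of $\Delta W_i$ lies within at most two consecutive rows of $BA$. If it starts in column $o$, it therefore consists of entries $o,\dots,o+q-1$ of a concatenation $(xA,\,yA)$ with $x,y\in\mathbb R^{1\times r_g}$. For fixed $A$ and $o$, such vectors form a subspace of dimension at most $2r_g$. By (2), the starting column $o=(c+uq)\bmod k$ takes at most $h$ values. The rank is thus at most $2r_gh$, and it is always at most $\min(p,q)$. □

## B THE RANK-DEPENDENT LOWER BOUND

This appendix applies Lemma A.1 with a different choice of $B$.

**Proof of Proposition 4.2.** Keep the abbreviations above and let $t=\min\{p,q,k,r_gh\}$. The number $w=hq/k$ is a positive integer. Give row $j$ of $B$ a one in column $\lfloor j/w\rfloor\bmod r_g$ and zeros elsewhere. Since $\lfloor\lfloor n/k\rfloor/w\rfloor=\lfloor n/(hq)\rfloor$, Equation (1) becomes

$$[\Delta W_i]_{u,v}=A_{\lfloor n/(hq)\rfloor\bmod r_g,\;\,n\bmod k},\qquad n=c+uq+v.$$

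Consider the leading $t\times t$ block. Within a row the second indices are distinct, since $t\le k$. Suppose that two entries of one column, in rows $u<u'$, have the same second index. By (2), $u'-u=\ell h$ for an integer $\ell$, and $0<\ell<r_g$ because $t\le r_gh$. Their positions $n$ differ by $\ell hq$, so their first indices differ by $\ell\not\equiv0\pmod{r_g}$.

Thus no variable repeats in a row or column. By Lemma A.1 the leading minor is a nonzero polynomial in $(B,A)$, so the rank is at least $t$ almost everywhere, simultaneously for the finitely many modules. When $q\le k$, the term $k$ can be dropped from the minimum, and Theorem 4.1(b) supplies the upper bound. □
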